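# Sharp Geodesic Constants for Primal-Dual Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Todd proved that the primal-dual central path of a strictly feasible conic problem is at most $\sqrt2$ times longer than a shortest curve, in the metric of a $\nu$-logarithmically homogeneous self-concordant barrier. For each $\nu\ge2$ we determine the least possible distance between two points of such a path, given the ratio of their duality gaps. The best constant is $\sqrt{2\nu/(\nu+1)}$. It remains valid when the competing curve may end at any strictly feasible point that reduces the gap as much as the path does. For a fixed problem and a final gap tending to zero, the constant falls to $\sqrt{2\nu/(\nu+2)}$, which is best possible for $\nu\ge3$. For a fixed semidefinite program, the path is asymptotically shortest if and only if there is a strictly complementary solution. Between points of the shifted central path, the best constant is $\sqrt{2(\nu+1)/(\nu+2)}$, for every cone and every such barrier.

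## 1 Introduction

An interior-point method measures its steps in the norms given by the Hessian of a self-concordant barrier [4]. These norms make the domain of the barrier a Riemannian manifold. The number of short steps needed to travel between two points is then, up to constants, their distance. One can therefore ask how much is lost by following the central path instead of a shortest curve.

Nesterov and Todd [6] studied this question for a strictly feasible primal-dual pair of conic problems with a logarithmically homogeneous barrier of parameter $\nu$. An arc of the central path along which the duality gap falls by the factor $e^T$ has length $\sqrt\nu\,T$. They showed that its ends are at least $\sqrt{\nu/2}\,T$ apart, so the loss is at most a factor $\sqrt2$. They obtained the same factor for the shifted central path of Nesterov, Todd and Ye [7].

Later work has mainly concerned other curves or other measures of complexity. Nesterov and Nemirovski [5] obtained a factor $O(\nu^{1/4})$ for primal central paths in bounded sets. Sharon and Kuhnle [9] consider the analogous ratio for mixture geodesics in the Fisher metric. Allamigeon, Gaubert and Vandame [1] give worst-case lower bounds on the number of path-following iterations. To our knowledge, the constant $\sqrt2$ has been neither improved nor shown to be best possible.

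The quantity $\sqrt{\nu/2}\,T$ is the cost of reducing the gap when the linear constraints are ignored. We compute the least additional cost of satisfying them at the end of the arc. The squared distance between its ends is always at least
$$\frac{\nu T^2}{2}+8\operatorname{arsinh}^2\Big(\sqrt\nu\,\sinh\frac T4\Big).$$
For every $\nu\ge2$ and $T>0$ some problem attains this value, and for integer $\nu$ a linear program with the usual barrier does. Hence the best constant is $\sqrt{2\nu/(\nu+1)}$. For $\nu\ge 2$ we also prove this constant for the distance to the whole set of strictly feasible points of the required accuracy.

The extremal problems depend on $T$. If the problem is fixed and $T\to\infty$, the ratio is asymptotically at most $\sqrt{2\nu/(\nu+2)}$, and this is attained for every $\nu\ge3$. Both constants tend to $\sqrt2$ as $\nu$ grows, so no smaller absolute constant exists. More can be gained from the structure of the solution. For a semidefinite program of order $n$ with an optimal pair of total rank $k$, the asymptotic ratio is at most $\sqrt{2n/(n+k)}$. It equals one exactly when there is a strictly complementary solution.

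The closest earlier technique is that of Permenter [8], who works on symmetric cones with the variable $x/\sqrt\mu$. He computes the symmetrized Bregman divergence between central points [8, Theorem 3.1], and bounds that divergence in terms of distance [8, Lemma 3.2], in order to analyse an algorithm. For feasible paths in symmetric cones, our Theorem 4.1 can be deduced from these two results and Lemma 2.1 below. His proof of the bound uses eigenvalues; we show that self-concordance alone implies it. Non-central endpoints and the asymptotic constant require further arguments.

Section 2 collects the facts we use. Section 3 compares Riemannian distance with several explicit quantities. Section 4 applies these comparisons in the product of a cone and its dual. The main results are in Section 5, and Section 6 constructs the problems that show them to be sharp.

## 2 Definitions and known properties

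Let $K$ be a closed, pointed, solid convex cone in a finite-dimensional space $E$, and let $K^*\subset E^*$ be its dual. As in [6], $F$ is a smooth self-concordant barrier for $K$ satisfying $F(\tau x)=F(x)-\nu\ln\tau$; necessarily $\nu\ge1$. We write
$$G(x):=-F'(x),\qquad \|h\|_x:=\langle F''(x)h,h\rangle^{1/2},\qquad \|p\|_x^*:=\langle p,F''(x)^{-1}p\rangle^{1/2}.$$
The following facts are standard [4]:
$$G(\tau x)=\tau^{-1}G(x),\qquad \langle G(x),x\rangle=\nu,\qquad F''(x)x=G(x),\tag{2.1}$$
$$|F'''(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x.\tag{2.2}$$
The conjugate $F_*(s):=\max_x[-\langle s,x\rangle-F(x)]$ is a barrier of the same kind for $K^*$, with the same $\nu$. The map $G$ is a diffeomorphism from $\operatorname{int}K$ onto $\operatorname{int}K^*$, with $F_*(G(x))=-\nu-F(x)$ and $F_*''(G(x))=F''(x)^{-1}$.

The unit ellipsoids of the two barriers lie in their cones:
$$\|h\|_x\le1\ \Rightarrow\ x-h\in K,\qquad \|p\|_x^*\le1\ \Rightarrow\ G(x)-p\in K^*.\tag{2.3}$$
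Pairing these inclusions with elements of $K^*$ and $K$, respectively, gives
$$\|p\|^*_x\le\langle p,x\rangle\quad(p\in K^*),\qquad \|h\|_x\le\langle G(x),h\rangle\quad(h\in K).\tag{2.4}$$

The length of a curve $\gamma$ is $\int\|\gamma'(t)\|_{\gamma(t)}\,dt$, and $\rho$ denotes the resulting distance on $\operatorname{int}K$. Similarly $F_*$ defines $\rho_*$, and $F(x)+F_*(s)$ defines $\hat\rho$ on the interior of $\hat K:=K\times K^*$. A curve is *$\beta$-geodesic* if each of its arcs has length at most $\beta$ times the distance between its ends.

We use three facts from [6, Sections 2 and 4]:

1. Any two points are joined by a smooth shortest curve of constant speed.
2. The map $G$ and all multiplications by positive scalars are isometries.
3. $\hat\rho((x,s),(\tilde x,\tilde s))^2=\rho(x,\tilde x)^2+\rho_*(s,\tilde s)^2$.

The next lemma comes from the product structure of the cone, noted after Theorem 2.1 of [6].

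**Lemma 2.1** *For $u,w\in\operatorname{int}K$ and real $a$,*
$$\rho(u,e^{-a}w)^2=\rho(u,w)^2+2a\,(F(w)-F(u))+\nu a^2 .$$
*Also $\rho(u,w)\ge|F(w)-F(u)|/\sqrt\nu$.*

**Proof:** Write points as $x=e^{-\alpha}v$ with $F(v)=0$, so that $\alpha=F(x)/\nu$. Along any curve, $\langle F''(v)v,v'\rangle=\langle G(v),v'\rangle=0$, and hence
$$\|x'\|_x^2=\|v'-\alpha'v\|_v^2=\|v'\|_v^2+\nu(\alpha')^2 .$$
The metric is therefore a product. Thus $\rho(u,w)^2$ is the sum of $(F(w)-F(u))^2/\nu$ and a nonnegative term depending only on the rays through $u$ and $w$. Replacing $w$ by $e^{-a}w$ adds $\nu a$ to $F(w)$. □

## 3 Distances and divergences

Define
$$D(w,u):=F(w)-F(u)-\langle F'(u),w-u\rangle,\qquad \varphi(t):=e^t-1-t .$$
By (2.1),
$$D(w,u)=F(w)-F(u)+\langle G(u),w\rangle-\nu.\tag{3.1}$$
Both $\varphi(t)$ and $\varphi(-t)$ are strictly increasing for $t\ge0$, and their sum is $4\sinh^2(t/2)$.

Parts (a) and (b) of the next lemma are Riemannian forms of the usual self-concordance estimates. Part (c), which is stronger than the sum of two copies of (b), extends [8, Lemma 3.2] to general barriers.

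**Lemma 3.1** *Let $u,w\in\operatorname{int}K$ and $r:=\rho(u,w)$. Then*

*(a) $\|w-u\|_u\le e^r-1$;*

*(b) $\varphi(-r)\le D(w,u)\le\varphi(r)$;*

*(c) $D(w,u)+D(u,w)\le4\sinh^2(r/2)$.*

**Proof:** Assume $u\ne w$, and let $\gamma:[0,r]\to\operatorname{int}K$ be a shortest curve from $u$ to $w$ with unit speed. Fix coordinates, put $H(t):=F''(\gamma(t))$, and let the matrix $U(t)$ solve
$$U'=-\tfrac12H^{-1}H'U,\qquad U(0)=H(0)^{-1/2}.$$
Then $(U^THU)'=0$, so $U^THU=I$ and $H^{-1}=UU^T$. Thus $U'=-UB$, where $B:=\frac12U^TH'U$. The matrix $B$ is symmetric, and its spectral norm is at most one by (2.2).

Let $P(a,b):=U(a)^{-1}U(b)$. Since $P(a,a)=I$ and $\partial P/\partial b=-PB(b)$, Gronwall's inequality gives $\|P(a,b)\|\le e^{|a-b|}$. The same bound holds for its inverse $P(b,a)$. Hence all singular values of $P(a,b)$ lie in $[e^{-|a-b|},e^{|a-b|}]$.

Write $\gamma'(t)=U(t)\xi(t)$, so that $\|\xi(t)\|_2=1$. Then
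$$\|w-u\|_u=\Big\|\int_0^rP(0,b)\xi(b)\,db\Big\|_2\le e^r-1,$$
which is (a). Next, since $U^TH=U^{-1}$,
$$q(a,b):=\langle H(a)\gamma'(a),\gamma'(b)\rangle=\xi(a)^TP(a,b)\xi(b).$$
The upper bound in (b) follows from
$$D(w,u)=\int_0^r\!\!\int_0^bq(a,b)\,da\,db\le\int_0^r\!\!\int_0^be^{b-a}\,da\,db=\varphi(r).$$

For (c), write $P=P(a,b)$ and note that
$$q(a,b)+q(b,a)=\xi(a)^T(P+P^{-T})\xi(b).$$
If $P=V_1\Sigma V_2^T$ is a singular value decomposition, then $P+P^{-T}=V_1(\Sigma+\Sigma^{-1})V_2^T$. This matrix has norm at most $2\cosh(a-b)$. Therefore
$$\begin{aligned}D(w,u)+D(u,w)&=\langle F'(w)-F'(u),w-u\rangle=\int_0^r\!\!\int_0^rq(a,b)\,da\,db\\&\le\int_0^r\!\!\int_0^r\cosh(a-b)\,da\,db=4\sinh^2(r/2).\end{aligned}$$

For the lower bound in (b) we use the straight segment. Put $v(t):=\|w-u\|_{u+t(w-u)}$ and $\sigma(t):=\int_0^tv$. By (2.2), $|(\ln v)'|\le v$, so $v(a)\ge v(b)e^{\sigma(a)-\sigma(b)}$ for $a\le b$. Thus
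$$D(w,u)=\int_0^1\!\!\int_0^bv(a)^2\,da\,db\ge\int_0^1\!\!\int_0^be^{\sigma(a)-\sigma(b)}v(a)v(b)\,da\,db=\varphi(-\sigma(1)).$$
The segment has length $\sigma(1)\ge r$, which completes the proof. □

The second comparison involves a quantity that depends only on the rays through $u$ and $w$. See Hildebrand [2] for other sharp comparisons between projective and Riemannian distances.

**Lemma 3.2** *For $u,w\in\operatorname{int}K$,*
$$\ln\frac{\langle G(u),w\rangle\,\langle G(w),u\rangle}{\nu^2}\le\sqrt2\,\rho(u,w).$$

**Proof:** The left side is $\Psi(w)-\Psi(u)$, where $\Psi(x):=\ln\langle G(u),x\rangle+\ln\langle G(x),u\rangle$. We have $\Psi'(x)=p-F''(x)h$ with
$$p:=\frac{G(u)}{\langle G(u),x\rangle}\in K^*,\qquad h:=\frac{u}{\langle G(x),u\rangle}\in K.$$
By (2.4) and $\langle p,h\rangle\ge0$,
$$(\|\Psi'(x)\|_x^*)^2=(\|p\|_x^*)^2-2\langle p,h\rangle+\|h\|_x^2\le2 .$$
Integrate along a shortest curve. □

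## 4 Neutral sets in the primal-dual cone

The feasible and shifted central paths share one algebraic property, which we now isolate.

**Definition 4.1** *An affine set $\mathcal A\subset E\times E^*$ is* neutral *if $\langle s-\tilde s,x-\tilde x\rangle=0$ for all $(x,s),(\tilde x,\tilde s)\in\mathcal A$. A point $(x,s)\in\operatorname{int}\hat K$ is* central *with parameter $\mu>0$ if $s=\mu G(x)$.*

By strict convexity of $F$, a neutral set contains at most one central point with a given parameter. A smooth curve of central points in a neutral set, parametrized by $\mu$, satisfies $\langle s',x'\rangle=0$. By [6, Theorem 4.1], its length between parameters $\mu_0$ and $\mu_1$ is therefore
$$\sqrt\nu\,|\ln(\mu_0/\mu_1)|.\tag{4.1}$$

Let $z_0=(x_0,s_0)$ be central with parameter $\mu_0$, and let $z=(x,s)$ be any point of $\operatorname{int}\hat K$. Put $\mu:=\langle s,x\rangle/\nu$ and $T:=\ln(\mu_0/\mu)$. Define $w_0,w_1,w_2\in\operatorname{int}K$ by
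$$z_0=\sqrt{\mu_0}\,(w_0,G(w_0)),\qquad z=\sqrt\mu\,(w_1,G(w_2)),\tag{4.2}$$
and set
$$r_1:=\rho(w_0,w_1),\qquad r_2:=\rho(w_0,w_2),\qquad\psi:=D(w_1,w_2)\ge0 .$$
Since $\langle G(w_2),w_1\rangle=\nu$, equation (3.1) gives $\psi=F(w_1)-F(w_2)$. This is the familiar functional proximity measure of $z$ (see, e.g., [3]). The point $z$ is central exactly when $w_1=w_2$.

**Lemma 4.1** *In this notation,*
$$\hat\rho(z_0,z)^2=\tfrac12\nu T^2+r_1^2+r_2^2+T\psi.\tag{4.3}$$
*Moreover, $\langle s-s_0,x-x_0\rangle=0$ if and only if*
$$D(w_1,w_0)+D(w_0,w_2)-\psi=4\nu\sinh^2(T/4).\tag{4.4}$$

**Proof:** The isometries of Section 2 and Lemma 2.1 give
$$\begin{aligned}\rho(x_0,x)^2&=\rho(w_0,e^{-T/2}w_1)^2=r_1^2+T(F(w_1)-F(w_0))+\tfrac14\nu T^2,\\ \rho_*(s_0,s)^2&=\rho(w_0,e^{T/2}w_2)^2=r_2^2-T(F(w_2)-F(w_0))+\tfrac14\nu T^2.\end{aligned}$$
Their sum is (4.3).

The orthogonality condition says that $\langle s_0,x\rangle+\langle s,x_0\rangle=\nu(\mu_0+\mu)$. After division by $\sqrt{\mu_0\mu}$, it reads
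$$\langle G(w_0),w_1\rangle+\langle G(w_2),w_0\rangle-2\nu=2\nu(\cosh(T/2)-1).$$
By (3.1), this is (4.4). □

For $T\ge0$ define
$$\Lambda_\nu(T):=\Big[\tfrac12\nu T^2+8\operatorname{arsinh}^2\big(\sqrt\nu\,\sinh(T/4)\big)\Big]^{1/2}.$$
The arsinh term is at least $T/4$, and equals $T/4+O(1)$ as $T\to\infty$ with $\nu$ fixed. Hence
$$\Lambda_\nu(T)\ge\sqrt{\frac{\nu+1}2}\;T,\qquad\lim_{T\to\infty}\frac{\Lambda_\nu(T)}T=\sqrt{\frac{\nu+1}2}.\tag{4.5}$$

**Theorem 4.1** *If $z_0$ and $z$ are central points of a neutral set, with parameters $\mu_0$ and $\mu$, then*
$$\hat\rho(z_0,z)\ge\Lambda_\nu(|\ln(\mu_0/\mu)|).$$

**Proof:** Here $w_1=w_2$, $r_1=r_2$ and $\psi=0$. By (4.4) and Lemma 3.1(c), $\sinh(r_1/2)\ge\sqrt\nu\,\sinh(|T|/4)$. Substitute this in (4.3). □

The condition $\langle s',x'\rangle=0$ used in [6] would not suffice for this. Let $w(t)$ be a smooth closed curve of speed $\sqrt\nu/2$. The curve $e^{-t/2}(w(t),G(w(t)))$ has $\langle s',x'\rangle=e^{-t}(\nu/4-\|w'\|_w^2)=0$. By (4.3), its ratio of length to distance over one period is exactly $\sqrt2$.

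We now drop the centrality of $z$. The distances $r_1$ and $r_2$ can then differ, but the term $T\psi$ in (4.3) compensates for this.

**Theorem 4.2** *Let $\nu\ge2$, and let $z_0$ be a central point of a neutral set $\mathcal A$, with parameter $\mu_0$. If $z=(x,s)\in\mathcal A\cap\operatorname{int}\hat K$ has $\langle s,x\rangle=\nu\mu_0e^{-T}$ with $T>0$, then*
$$\hat\rho(z_0,z)\ge\sqrt{\frac{\nu+1}2}\;T .$$

**Proof:** Put $r:=(r_1+r_2)/2$ and $\delta:=|r_1-r_2|$. The triangle inequality gives $\delta\le\rho(w_1,w_2)$. By Lemma 3.1(b) and $\ln t\le t-1$,
$$\psi\ge\delta+e^{-\delta}-1\ge\delta+2\ln\frac{1+e^{-\delta}}2=2\ln\cosh\frac\delta2 .$$
Now (4.4) and the upper bound in Lemma 3.1(b) yield
$$\begin{aligned}4\nu\sinh^2(T/4)&\le\varphi(r_1)+\varphi(r_2)-\psi\\&=2e^r\cosh(\delta/2)-2-2r-\psi\\&\le2\varphi(r+\psi/2).\end{aligned}$$
The left side equals $\nu[\varphi(T/2)+\varphi(-T/2)]$, which is at least $2\varphi(T/2)$. Hence $r+\psi/2\ge T/2$, that is, $\psi\ge T-2r$. Consequently
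$$r_1^2+r_2^2+T\psi\ge2r^2+T(T-2r)=\tfrac12T^2+2(r-T/2)^2\ge\tfrac12T^2,$$
and (4.3) gives the result. □

## 5 Sharp bounds for central paths

### 5.1 The feasible path

Consider the pair
$$\min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\max\{\langle b,y\rangle:A^Ty+s=c,\ s\in K^*\},\tag{5.1}$$
where $A$ has full row rank and both problems are strictly feasible. Both then attain a common optimal value $f^*$. The set
$$\mathcal A:=\{(x,s):Ax=b,\ c-s\in\operatorname{range}A^T\}$$
is neutral, and on it $\langle s,x\rangle=\langle c,x\rangle-\langle b,y\rangle$. Its central points $z(\mu)$, $\mu>0$, form the primal-dual central path [6, Theorem 5.1].

Fix $z_0=(x_0,s_0)=z(\mu_0)$. For $T>0$ let
$$\mathcal S(T):=\{(x,s)\in\mathcal A\cap\operatorname{int}\hat K:\langle s,x\rangle\le\nu\mu_0e^{-T}\},\qquad d(T):=\inf_{z\in\mathcal S(T)}\hat\rho(z_0,z).$$
The path reaches $\mathcal S(T)$ after an arc of length $\ell(T):=\sqrt\nu\,T$, so $d(T)\le\ell(T)$. The curves that compete in $d(T)$ need to satisfy the linear equations only at their ends. Finally, let
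$$\theta:=\frac{\langle c,x_0\rangle-f^*}{\nu\mu_0}\in[0,1]$$
be the primal share of the initial gap.

**Theorem 5.1** *Let $\nu\ge2$ and $T>0$.*

*(a) Two points of the central path whose parameters have ratio $e^T$ are at distance at least $\Lambda_\nu(T)$. In particular, the path is $\sqrt{2\nu/(\nu+1)}$-geodesic.*

*(b) The same constant holds for the distance to the target set:*
$$\ell(T)\le\sqrt{\frac{2\nu}{\nu+1}}\;d(T).$$

*(c) If $\theta\in\{0,1\}$, then $\ell(T)=d(T)$. Otherwise*
$$\ell(T)\le\sqrt{\frac{2\nu}{\nu+2}}\;d(T)+\frac{2\sqrt\nu}{\nu+2}\,\ln\frac{\nu}{\theta(1-\theta)} .$$
*In all cases, $\limsup_{T\to\infty}\ell(T)/d(T)\le\sqrt{2\nu/(\nu+2)}$.*

**Proof:** Part (a) follows from Theorem 4.1, (4.1) and (4.5). Each $z\in\mathcal S(T)$ has gap $\nu\mu=\nu\mu_0e^{-T'}$ for some $T'\ge T$, so (b) follows from Theorem 4.2.

For (c), take such a point $z=(x,s)$, and first suppose $0<\theta<1$. Since $\langle b,y\rangle\le f^*\le\langle c,x\rangle$,
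$$\langle s,x_0\rangle\ge\theta\nu\mu_0,\qquad\langle s_0,x\rangle\ge(1-\theta)\nu\mu_0 .$$
In the notation (4.2), this gives
$$\langle G(w_0),w_1\rangle\,\langle G(w_2),w_0\rangle\ge\theta(1-\theta)\nu^2e^{T'}.\tag{5.2}$$
From $\langle G(w_2),w_1\rangle=\nu$ and (2.4) we get $\|w_1\|_{w_2}\le\nu$ and $\|G(w_2)\|^*_{w_1}\le\nu$. By (2.3),
$$\nu w_2-w_1\in K,\qquad\nu G(w_1)-G(w_2)\in K^* .$$
Using one of these inclusions at a time in (5.2), we find
$$\langle G(w_0),w_i\rangle\,\langle G(w_i),w_0\rangle\ge\theta(1-\theta)\nu e^{T'},\qquad i=1,2 .$$
Put $C:=\ln[\nu/(\theta(1-\theta))]$. Lemma 3.2 gives $\sqrt2\,r_i\ge T'-C$ for $i=1,2$. By (4.3) and $T'\ge T$,
$$d(T)^2\ge\tfrac12\nu T^2+\max\{T-C,0\}^2 .$$
The Cauchy–Schwarz inequality now gives
$$\sqrt{\tfrac12\nu+1}\;d(T)\ge\tfrac12\nu T+T-C,$$
which rearranges to the stated bound.

If $\theta=0$, the interior point $x_0$ is optimal, so the objective is constant on the primal feasible set. Hence $\langle s,x_0\rangle=\langle s,x\rangle=\nu\mu$, and
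$$F_*(s)\ge-\langle s,x_0/\mu\rangle-F(x_0/\mu)=F_*(s_0)+\nu T' .$$
Lemma 2.1, applied to $F_*$, gives $\rho_*(s_0,s)\ge\sqrt\nu\,T$. If $\theta=1$, then $s_0$ is optimal, and the same argument applies with the primal and dual exchanged. □

These bounds convert to step counts. Following [6], call a sequence in $\operatorname{int}\hat K$ *$\alpha$-short-step*, for $0<\alpha<1$, if $\|z_{j+1}-z_j\|_{z_j}\le\alpha$ for all $j$.

**Corollary 5.1** *Let $\nu\ge2$, and suppose that some $\alpha$-short-step sequence goes from $z_0$ to $\mathcal S(T)$ in $N$ steps. Then an $\alpha$-short-step sequence lying on the central path does so in at most*
$$\sqrt{\frac{2\nu}{\nu+1}}\cdot\frac{-\ln(1-\alpha)}{\ln(1+\alpha)}\cdot N+1$$
*steps.*

**Proof:** By [6, Lemma 3.2], $d(T)\le-N\ln(1-\alpha)$. Cut the path into $\lceil\ell(T)/\ln(1+\alpha)\rceil$ arcs of equal length. Their ends form an $\alpha$-short-step sequence, by Lemma 3.1(a) applied to $\hat K$. Now use Theorem 5.1(b). □

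### 5.2 Linear and semidefinite programs

Let $K$ consist of the positive semidefinite matrices of order $n$ with a given block-diagonal structure, and let $F(X)=-\ln\det X$, so that $\nu=n$. Blocks of order one give linear programming. The maps
$$X\mapsto X_0^{-1/2}XX_0^{-1/2},\qquad S\mapsto\mu_0^{-1}X_0^{1/2}SX_0^{1/2}$$
are isometries that preserve ranks and divide all gaps by $\mu_0$. We may therefore normalize to $X_0=S_0=I$ and $\mu_0=1$.

**Theorem 5.2** *Consider a strictly feasible pair (5.1) over this cone, normalized as above.*

*(a) Let $(X^*,S^*)$ be an optimal pair and $k:=\operatorname{rank}X^*+\operatorname{rank}S^*$. Let $\lambda\in(0,1]$ be a lower bound on the nonzero eigenvalues of $X^*$ and $S^*$. Then for all $T>0$,*
$$\ell(T)\le\sqrt{\frac{2n}{n+k}}\;d(T)+\sqrt n\,\ln\frac n\lambda .$$

*(b) The ratio $\ell(T)/d(T)$ tends to one as $T\to\infty$ if and only if some optimal pair is strictly complementary, that is, has $k=n$.*

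**Proof:** Put $C:=\ln(n/\lambda)$. Part (a) is trivial for $T\le C$, so let $T>C$ and $(X,S)\in\mathcal S(T)$. Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $X$, and $\sigma_1\le\dots\le\sigma_n$ those of $S$. By [6, Theorem 6.1],
$$\hat\rho(z_0,(X,S))^2=\sum_{i=1}^n(\ln^2\xi_i+\ln^2\sigma_i).\tag{5.3}$$
Neutrality and $\langle S^*,X^*\rangle=0$ give
$$\langle S,X^*\rangle+\langle S^*,X\rangle=\langle S,X\rangle\le ne^{-T}.$$
The trace inner product of two symmetric matrices is at least the sum of the products of their eigenvalues taken in opposite orders. Applying this to the three inner products above, we obtain:

- $\xi_i\sigma_i\le e^{C-T}$ for every $i$;
- $\sigma_i\le e^{C-T}$ for $i\le\operatorname{rank}X^*$;
- $\xi_i\le e^{C-T}$ for $i>n-\operatorname{rank}S^*$.

The last two ranges of indices are disjoint, since $k\le n$. Thus $k$ terms of (5.3) are at least $(T-C)^2$, and the others are at least $(T-C)^2/2$. Hence $d(T)\ge\sqrt{(n+k)/2}\,(T-C)$. This proves (a), and also the "if" part of (b).

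For the converse, consider the ordered eigenvalues $\xi_i(\mu)$ of $X(\mu)$ on the central path. They are positive semialgebraic functions of $\mu$. By Puiseux expansion, $\xi_i(\mu)\sim\gamma_i\mu^{a_i}$ as $\mu\to0$, with $\gamma_i>0$. The eigenvalues of $S(\mu)$ are $\mu/\xi_i(\mu)$. Neutrality gives $\operatorname{tr}X(\mu)+\operatorname{tr}S(\mu)=n(1+\mu)$, so the path stays bounded and $0\le a_i\le1$.

Any limit point of the path is an optimal pair whose total rank is the number of $a_i$ in $\{0,1\}$. If there is no strictly complementary pair, some $a_i$ lies in $(0,1)$. Applying (5.3) to $z(e^{-T})$ then gives
$$\limsup_{T\to\infty}\frac{d(T)^2}{T^2}\le\sum_{i=1}^n\big(a_i^2+(1-a_i)^2\big)<n .$$
□

Every solvable linear program has a strictly complementary solution. So for a fixed strictly feasible linear program with the usual barrier, $\ell(T)-d(T)$ stays bounded.

### 5.3 The shifted path

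Here (5.1) need not be feasible. Choose $x_0\in\operatorname{int}K$ and put $s_0:=G(x_0)$. Give $K\times R_+$ the barrier $F(x)-\ln\tau$, whose parameter is $\nu+1$. Let $\bar{\mathcal A}$ consist of the points $((x,\tau),(s,\kappa))$ that satisfy, for some $y$,
$$\begin{aligned}A(x-x_0)&=(\tau-1)b,\\ A^Ty+s-s_0&=(\tau-1)c,\\ \langle c,x-x_0\rangle-\langle b,y\rangle+\kappa-1&=0.\end{aligned}\tag{5.4}$$
The shifted central path $\bar z(t)$ lies in $\bar{\mathcal A}$ and starts at $\bar z(1)=((x_0,1),(s_0,1))$. The point $\bar z(t)$ is central with parameter $t$; see [7] and [6, Theorem 5.3].

**Theorem 5.3** *Two points of the shifted central path whose parameters have ratio $e^T$, $T>0$, are at distance at least $\Lambda_{\nu+1}(T)$. In particular, this path is $\sqrt{2(\nu+1)/(\nu+2)}$-geodesic.*

**Proof:** The difference of two solutions of (5.4) satisfies
$$\langle\Delta s,\Delta x\rangle=\Delta\tau\,(\langle c,\Delta x\rangle-\langle b,\Delta y\rangle)=-\Delta\tau\,\Delta\kappa .$$
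So $\bar{\mathcal A}$ is neutral. Apply Theorem 4.1, (4.1) and (4.5) with $\nu+1$ in place of $\nu$. □

This path is followed with increasing parameter, which reverses the sign of $T\psi$ in (4.3). The analogue of Theorem 5.1(b) is in fact false here. If $b=0$ and $c=0$, changing $\tau$ alone reaches the set $\{\langle s,x\rangle+\tau\kappa=(\nu+1)t\}$ within distance $\ln((\nu+1)t)$, whereas the path has length $\sqrt{\nu+1}\,\ln t$. The optimality remark that closes [6, Section 5.2] should therefore be read as concerning the point $\bar z(t)$, and not this whole set.

## 6 Extremal problems

### 6.1 Equality for the feasible path

Suppose that for some $w_0\in\operatorname{int}K$ and $h\in K$,
$$F(w_0+th)=F(w_0)-\ln(1+t),\qquad t\ge0.\tag{6.1}$$
The usual barriers for the orthant, the semidefinite cone and the Lorentz cone have this property, with $h$ on an extreme ray. So does any product with one of these as a factor. For arbitrary real $\nu\ge2$ it holds for $-(\nu-1)\ln x_1-\ln x_2$ on $R^2_+$.

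**Proposition 6.1** *Let $\nu\ge2$ and assume (6.1). For every $T>0$ there is a strictly feasible pair (5.1) with*
$$\hat\rho(z(1),z(e^{-T}))=\Lambda_\nu(T).$$
*Hence the constant $\sqrt{2\nu/(\nu+1)}$ in Theorem 5.1(a) and (b) cannot be reduced for any such barrier.*

**Proof:** Choose $r>0$ with $\sinh(r/2)=\sqrt\nu\,\sinh(T/4)$, and put $w_1:=w_0+(e^r-1)h$. By (6.1), the segment from $w_0$ to $w_1$ has length $r$, and
$$D(w_1,w_0)+D(w_0,w_1)=(e^r-1)(1-e^{-r})=4\nu\sinh^2(T/4).$$
The points
$$z_0=(x_0,s_0):=(w_0,G(w_0)),\qquad z_1=(x_1,s_1):=e^{-T/2}(w_1,G(w_1))$$
are central with parameters $1$ and $e^{-T}$. By Lemma 4.1, $\langle s_1-s_0,x_1-x_0\rangle=0$.

Take $A$ of full row rank with kernel spanned by $x_1-x_0$, and put $b:=Ax_0$ and $c:=s_0$. Both points are then strictly feasible, so they lie on the central path. Since $\rho(w_0,w_1)\le r$, equation (4.3) gives
$$\hat\rho(z_0,z_1)^2\le\tfrac12\nu T^2+2r^2=\Lambda_\nu(T)^2 .$$
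Theorem 4.1 gives the reverse inequality. The last assertion follows from $d(T)\le\hat\rho(z_0,z_1)$ and the limit in (4.5). □

### 6.2 Equality for the shifted path

For the shifted path, the variable $\tau$ supplies the ray in (6.1).

**Proposition 6.2** *For any $K$, $F$, $A$, $x_0$ and $T>0$, there are $b$ and $c$ for which $\bar z(1)$ and $\bar z(e^T)$ are at distance $\Lambda_{\nu+1}(T)$. Hence the constant in Theorem 5.3 is best possible for every $K$ and $F$.*

**Proof:** Choose $r>0$ with $\sinh(r/2)=\sqrt{\nu+1}\,\sinh(T/4)$, and let
$$\bar z:=e^{T/2}\big((x_0,e^r),(s_0,e^{-r})\big).$$
This point is central with parameter $e^T$. The points $(x_0,1)$ and $(x_0,e^r)$ are at distance $r$, and their two divergences sum to $4\sinh^2(r/2)$. Apply Lemma 4.1 with $\nu+1$ and $-T$ in place of $\nu$ and $T$. It shows that $\bar z$ is at distance $\Lambda_{\nu+1}(T)$ from $\bar z(1)$, and that their difference satisfies
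$$\langle\Delta s,\Delta x\rangle+\Delta\tau\,\Delta\kappa=0 .$$
Since $\Delta\tau>0$, we can set $b:=A\Delta x/\Delta\tau$ and $c:=\Delta s/\Delta\tau$. Then $\bar z$ satisfies (5.4) with $y=0$. By uniqueness of central points, $\bar z=\bar z(e^T)$. The last assertion follows from (4.5). □

### 6.3 A fixed problem with a persistent loss

Let $K_0$ be a cone with a barrier $F_0$ of parameter $\nu_0$, as in Section 2, and fix $g\in\operatorname{int}K_0$. Take $K:=S^2_+\times K_0$ with the barrier $-\ln\det X+F_0(\xi)$, so that $\nu=\nu_0+2$. Consider
$$\min\{X_{22}:\ X_{11}=1,\ \xi=X_{12}\,g,\ (X,\xi)\in K\}.\tag{6.2}$$
Its feasible set is one half of the region above a parabola.

**Proposition 6.3** *For (6.2), from any point of the central path,*
$$\lim_{T\to\infty}\frac{\ell(T)}{d(T)}=\sqrt{\frac{2\nu}{\nu+2}} .$$
*The limit is the same if the competing curves must be feasible throughout and must end on the central path.*

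**Proof:** For $\eta,\omega>0$ put $u:=\eta\sqrt\omega$ and
$$x:=\left(\begin{pmatrix}1&u\\u&u^2+\omega\end{pmatrix},\ ug\right),\qquad s:=\left(\begin{pmatrix}u^2+\omega&-u\\-u&1\end{pmatrix},\ -\frac{2u}{\nu_0}F_0'(g)\right).$$
The dual equations for $s=(S,\sigma)$ are $S_{22}=1$ and $2S_{12}+\langle\sigma,g\rangle=0$. Thus all these pairs are strictly feasible. For $\eta=\eta_0:=\sqrt{\nu_0/2}$ we have $s=\omega G(x)$, so this value gives the central path, with $\mu=\omega$.

The Hessian form of $-\ln(v-u^2)$, written in terms of $u$ and $\omega=v-u^2$, is $d\omega^2/\omega^2+2\,du^2/\omega$. The primal and dual contribute equally, so the metric on our family is
$$2\left(\frac{d\omega^2}{\omega^2}+\frac{2\,du^2}{\omega}+\nu_0\frac{du^2}{u^2}\right).$$
For fixed $\omega$ it equals $2(2+\nu_0/\eta^2)\,d\eta^2$, which does not depend on $\omega$. For fixed $\eta$ and $\omega=\mu_0e^{-t}$, the squared speed is
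$$2+\eta^2+\frac{\nu_0}2=\frac{\nu+2}2+\eta^2 .$$

Now move from $\eta_0$ to a small $\eta>0$, reduce $\omega$ by the factor $e^T$, and return to $\eta_0$. This feasible curve joins $z(\mu_0)$ to $z(\mu_0e^{-T})$. Its length is
$$T\sqrt{(\nu+2)/2+\eta^2}+C_\eta,$$
where $C_\eta$ is independent of $T$. Letting $T\to\infty$ and then $\eta\to0$ shows that the lower limit of the ratio is at least $\sqrt{2\nu/(\nu+2)}$, for either class of competing curves. Theorem 5.1(c) gives the upper limit. □

Taking $K_0=R_+$ and $F_0(\xi)=-\nu_0\ln\xi$, with $\nu_0\ge1$, shows that the constant in Theorem 5.1(c) is best possible for every real $\nu\ge3$.

The constant in Theorem 5.2(a) is also best possible for $2\le k\le n$. For $k=n$ it equals one. For $k<n$, take $K_0=R_+^{n-k}$ and append $k-2$ nonnegative variables fixed at one, with dual slacks equal to $\omega$. The limit $\omega\to0$ is an optimal pair of total rank $k$. Each new variable adds one to the squared speed at fixed $\eta$, which becomes $(n+k)/2+\eta^2$. The argument above then gives the limiting ratio $\sqrt{2n/(n+k)}$.

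Two questions remain open. We do not know whether Theorem 5.1(c) is sharp for $2<\nu<3$. Nor have we determined the best constant over all arcs when competing curves must stay feasible; for $\nu\ge3$ it lies between $\sqrt{2\nu/(\nu+2)}$ and $\sqrt{2\nu/(\nu+1)}$.
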